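# A tight logarithmic gap for branch-and-cut in lightwave network design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Günlük studied the problem of choosing a digraph of indegree and outdegree $p$, and routing given demands in it, so as to minimize the largest edge load. For fixed $p\ge2$, a network that ignores the demands comes within a factor $O(\log n)$ of a trivial lower bound. We show that a strong form of branch-and-cut cannot improve the order of this factor. For every $\varepsilon>0$ there are instances of value $\Omega(\log n)$ on which raising the lower bound above a constant takes $2^{n^{1-\varepsilon}}$ leaves. Here one branches on variables, and every tree node may use the Lasserre relaxation of degree $n^{1-\varepsilon}$ and all valid inequalities of the subproblems attached to $n^{1-\varepsilon}$ network nodes. This result is unconditional.

Assuming the conjectured hardness of detecting correlation between two sparse random graphs, we also show that the best approximation ratio achievable in polynomial time is $\Theta(\log n)$. Under a one-sided form of that conjecture, this remains true when the algorithm may exceed the degree and the number of nodes by any constant factor.

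*Keywords:* Mixed-integer programming; Multicommodity flows; Lift-and-project; Hardness of approximation

## 1. Introduction

### 1.1. Problem definition

Let $T=(t_{ij})$ be a nonnegative $n\times n$ matrix with zero diagonal, and let $p\ge 2$ be a fixed integer. Problem ICONG($p$) asks for

(1) a simple digraph on nodes $1,\dots,n$ with all indegrees and outdegrees equal to $p$, and

(2) a fractional routing in this digraph of $t_{ij}$ units from $i$ to $j$, for all $i,j$,

such that the *load*, that is, the largest total flow on an edge, is as small as possible. We denote the optimum by $z_p(T)$.

The problem comes from rearrangeable lightwave networks [14], where $p$ is the number of transmitters and receivers at a station. Bienstock and Günlük [4] found that good solutions were easy to obtain and good lower bounds were not, even for $n=8$. They developed several families of cutting planes. As next steps they proposed, among other things, further disaggregation and branch-and-cut with locally valid cuts. We ask how far such methods can go as $n$ grows.

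Let $\tau(T)$ be the largest row or column sum of $T$. Clearly $z_p(T)\ge\tau(T)/p$. The following folklore fact, proved in Section 2, is the benchmark.

**Proposition 1.1.** *For $n>3p$ one can construct in polynomial time a feasible digraph in which every $T$ can be routed with load $O(\tau(T)\log n)$.*

Thus a gap of $O(\log n)$ between upper and lower bound is available without optimizing the network at all.

We will also allow the designer extra equipment. For an integer $P\ge p$, a *$P$-network* is any digraph with at most $Pn$ nodes, including $1,\dots,n$, and with outdegrees at most $P$. Let $z_P^+(T)\le z_p(T)$ be the least load achievable in a $P$-network.

### 1.2. Formulation, cuts and proofs

Partition the demands into commodities so that all demands of a commodity have the same source. This covers the aggregated and disaggregated formulations of [4], and everything in between. Let $M^k$ be the total demand of commodity $k$, and $\beta_i^k$ its net demand at node $i$. For a fixed number $z$, let $F(z)$ be the system in binary variables $x_{ij}$ and continuous variables $f_{kij}$ given by

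$$\sum_{j\ne i}x_{ij}=\sum_{j\ne i}x_{ji}=p\quad\text{for all } i,\tag{1}$$

$$0\le f_{kij}\le M^kx_{ij}\quad\text{for all } k,\ i\ne j,\tag{2}$$

$$\sum_{j\ne i}f_{kji}-\sum_{j\ne i}f_{kij}=\beta_i^k\quad\text{for all } k,\ i,\tag{3}$$

$$\sum_kf_{kij}\le z\quad\text{for all } i\ne j.\tag{4}$$

To prove $z_p(T)>z$ is to prove that $F(z)$ has no solution.

For a nonempty node set $W$ we define a subproblem $F_W(z)$. It has *all* the variables $x_{ij}$, and those $f_{kij}$ for which $i$, $j$ or the source of $k$ is in $W$. Its constraints are:

- (1) and integrality;
- (2) and (4), with the other flow variables deleted;
- (3), whenever $i$ or the source of $k$ is in $W$.

Suppose some of the $x_{ij}$ have been fixed by branching. A *cut of weight $|W|$* is any linear inequality $g\ge0$ in the variables of $F_W(z)$ that holds for all solutions of $F_W(z)$ agreeing with the fixings. We do not require that cuts be easy to separate.

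Constraints (1)–(4), the bounds on $x$ and the fixings all have weight one. So does every valid inequality for a single aggregated commodity or a single node. This includes the basic facets, the source inequalities and the flux inequalities (34) and (36) of [4].

The *level-$r$ relaxation* is feasible if there is a linear functional $L$ on the polynomials in $(x,f)$ of degree at most $r$ such that $L(1)=1$ and

$$L(q\eta)=0,\qquad L(q^2g_1\cdots g_t)\ge0.\tag{5}$$

The first condition is required whenever $\deg(q\eta)\le r$ and $\eta=0$ is an equation of $F(z)$, a fixing, or $x_{ij}^2-x_{ij}=0$. The second is required for all polynomials $q$ and all $t\ge0$ cuts whose weights add up to at most $r-2\deg q$. This relaxation is at least as strong as the Sherali–Adams and Lasserre relaxations of degree $r$.

A *level-$r$ proof* of $z_p(T)>z$ is a binary tree that branches on variables $x_{ij}$ and has an infeasible level-$r$ relaxation at every leaf.

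### 1.3. How difficult is ICONG($p$)?

Our first result needs no complexity assumption.

**Theorem 1.2.** *Fix $P\ge p\ge2$ and $0<\varepsilon<1$. There are constants $c,d>0$ and, for infinitely many $n$, an integral $n\times n$ matrix $T$ with $\tau(T)=d$, such that:*

(a) $z_p(T)\ge z_P^+(T)\ge c\log n$;

(b) *for $r\le n^{1-\varepsilon}$, every level-$r$ proof of $z_p(T)>d^2$ has at least $2^{n^{1-\varepsilon}}$ leaves.*

By Proposition 1.1 the order of the gap is best possible. The exponent in the level cannot be raised to 1, since cuts of weight $n$ decide the problem at the root.

For arbitrary algorithms we need an assumption. Let $G(\mu)$ be the random graph on $N$ vertices with edge probability $\mu/N$. Consider two distributions on pairs of graphs.

- $\mathrm{Ind}(\lambda)$ consists of two independent copies of $G(\lambda)$.
- $\mathrm{Cor}(\lambda,s)$ consists of two subgraphs of one copy of $G(\lambda/s)$, each keeping every edge independently with probability $s$. The second subgraph is then relabeled by a uniformly random permutation.

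A *test* is a randomized polynomial-time algorithm.

**Hypothesis A.** There is a rational $s\in(0,1)$ such that, for every sufficiently large constant $\lambda$, no test accepts $\mathrm{Ind}(\lambda)$ with probability $o(1)$ and $\mathrm{Cor}(\lambda,s)$ with probability $1-o(1)$.

**Hypothesis B.** There is a rational $s\in(0,1)$ such that, for every sufficiently large constant $\lambda$, each test that accepts $\mathrm{Ind}(\lambda)$ with probability $o(1)$ also accepts $\mathrm{Cor}(\lambda,s)$ with probability $o(1)$.

Hypothesis B implies Hypothesis A. Good tests are known when $s^2$ exceeds Otter's constant $0.338\ldots$ [16]. Hardness is conjectured for every smaller $s$, and Ding, Du and Li [7] support this with a lower bound for low-degree polynomials. Hypothesis B is the "algorithmic contiguity" of Li [15], required along every subsequence of $N$. Li derives such contiguity from low-degree bounds and the low-degree conjecture. General forms of that conjecture have counterexamples [5], and we assume only the specific statements above.

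**Theorem 1.3.** *Fix $P\ge p\ge2$.*

(a) *Under Hypothesis A there are constants $c,z_0>0$ such that no randomized polynomial-time algorithm distinguishes $\{0,1\}$-matrices with $z_p(T)\le z_0$ from those with $z_p(T)\ge c\log n$.*

(b) *Under Hypothesis B the same holds with the second case replaced by $z_P^+(T)\ge c\log n$.*

Under Hypothesis A, then, the approximation threshold of ICONG($p$) is $\Theta(\log n)$. Moreover, every lower bound computable in polynomial time is off by a factor $\Omega(\log n)$ on some instances.

We briefly describe earlier work. NP-hardness for $p=1$ is noted in [4]. The problem has returned under the name of demand-aware network design. Avin, Mondal and Schmid [1,2] gave entropy lower bounds, which are close in spirit to flux inequalities. They also gave near-optimal networks when the degree may be a constant multiple of the average degree of the demand graph. Figiel, Korhonen, Olver and Schmid [8] proved NP-hardness for the average path length objective, and a constant-factor approximation when unlimited extra nodes are allowed. They also showed, by counting, that a network chosen in advance loses a factor $\Omega(\log\log n)$. For multigraphs of degree $2n-1$, the throughput problem is studied in [3] and shown NP-hard in [10]. We know of no published superconstant lower bound for ICONG($p$), either on approximability or on the gap of a lift-and-project hierarchy.

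Exponential bounds on branch-and-cut proofs for other problems appear in [6]. Deriving Lasserre gaps from locally satisfiable equations goes back to [11,18,19]. We use a theorem of Kothari, Mori, O'Donnell and Witmer [13] for this step.

Both our proofs start from the fact that a network with short routes is a compressed description of the demand matrix. Demands containing too much randomness therefore force load $\Omega(\log n)$. The work lies in making such demands *appear* to be routable with constant load.

## 2. Networks of bounded degree

### 2.1. Completing a network

**Lemma 2.1.** *Let $n>3p$. Suppose $T$ can be routed with load $z$ in an $n$-node digraph with indegrees and outdegrees at most $p$, possibly with loops and parallel edges. Then $z_p(T)\le p(1+p^2)z$. The new digraph is obtained from the old one in polynomial time, independently of $T$.*

**Proof.** Delete loops and merge parallel edges, so that the load is at most $pz$. Call $(u,v)$ *deficient* if $u$ has outdegree less than $p$ and $v$ has indegree less than $p$. Add deficient pairs as edges as long as the digraph stays simple. Afterwards,

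$$\text{for every deficient pair }(u,v),\ \text{either } u=v \text{ or } (u,v) \text{ is an edge}.\tag{6}$$

Hence at most $p$ nodes have outdegree less than $p$, and at most $p^2$ edges are missing.

Given a deficient pair $(u,v)$, choose an edge $(a,b)$ such that $a$ is neither $v$ nor an in-neighbor of $v$, and $b$ is neither $u$ nor an out-neighbor of $u$. This is possible because at most $2p^2<pn-p^2$ edges are excluded. Replace $(a,b)$ by $(a,v)$ and $(u,b)$. The digraph stays simple and gains an edge. By (6), node $a$ had full outdegree, so (6) is preserved. Also by (6), $a$ and $b$ remain in the same weak component.

After at most $p^2$ steps all degrees equal $p$, so every weak component is strongly connected. Reroute the flow of each removed edge along a directed path. □

**Proof of Proposition 1.1.** We use the generalized de Bruijn digraph [12] with Valiant's two-phase routing [20]. The edges are $(i,2i)$ and $(i,2i+1)$ modulo $n$, and all indegrees and outdegrees are 2. With $k=\lceil\log_2n\rceil$, every ordered pair is joined by a walk of length $k$.

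Split each demand equally among $n$ intermediate nodes. Each ordered pair must then ship at most $2\tau(T)/n$ units, which we send along such a walk. An edge occupies a given position in exactly $2^{k-1}<n$ walks of length $k$. So the load is at most $2k\tau(T)$, and Lemma 2.1 applies. □

### 2.2. Counting networks

The next lemma sharpens a standard counting argument (compare [8]) by not paying for the names of nodes without demands. Fix a set of $N$ terminals and integers $\nu\ge N$, $P\ge2$ and $\ell\ge0$. Let $D$ range over the digraphs with at most $\nu$ nodes, including the terminals, and with outdegrees at most $P$. Let $R(D)$ be the set of ordered pairs of terminals at distance at most $\ell$ in $D$.

**Lemma 2.2.** (a) *$R(D)$ takes at most $3^{P\nu}\nu^{(P-1)\nu+N}$ values.*

(b) *Each terminal is the first entry of at most $P^{\ell+1}$ pairs of $R(D)$.*

(c) *If demands of total amount $Y$ lie outside $R(D)$, every routing in $D$ has load at least $Y\ell/(P\nu)$.*

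**Proof.** Explore $D$ breadth-first from the terminals, numbering the other nodes as they are discovered. For each of the $P$ outgoing slots of a node, record whether it is empty, leads to a new node, or leads to a known node. In the last case, record the number of that node as well.

This record determines $R(D)$. If $\nu'$ nodes are reached, then $\nu'-N$ slots lead to new nodes, so at most $(P-1)\nu'+N$ numbers are recorded. This proves (a). Part (b) is immediate, and (c) holds because $D$ has at most $P\nu$ edges. □

## 3. A lower bound for branch-and-cut

In this section we prove Theorem 1.2. Put $d=\lceil100P^2/\varepsilon\rceil$. For large $N$ let

$$m=d\lceil N^{\varepsilon/2}\rceil,\qquad n=6Nm.$$

Then $m\ge n^{\varepsilon/4}$ and $n^{1-\varepsilon}=o(N)$. We write $[N]=\{1,\dots,N\}$.

### 3.1. The instances

The elements of $V=\mathbb Z_3\times[N]$ are called *sites*. Take permutations $\alpha_{l,h}$ of $[N]$, for $l\in\mathbb Z_3$ and $h\in\mathbb Z_d$. Each pair $(u,h)\in[N]\times\mathbb Z_d$ gives a *triple* $e=(v_0,v_1,v_2)$ of *color* $h$, where $v_l=(l,\alpha_{l,h}(u))$. Every site lies in exactly one triple of each color.

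**Lemma 3.1.** *Let $\kappa=(180d)^{-4}$. The permutations can be chosen so that any $b\le\kappa N$ triples contain at least $7b/4$ sites.*

**Proof.** Choose them independently at random, and reveal the $3b$ sites of $b$ given triples one at a time. Each repeats an earlier site with conditional probability at most $b/(N-b)\le2b/N$. A failure requires more than $5b/4$ repetitions. So the probability that some $b$ triples fail is at most

$$\Big(\frac{3dN}{b}\Big)^b\,2^{3b}\,\Big(\frac{2b}{N}\Big)^{5b/4}\le\Big(60d\,(b/N)^{1/4}\Big)^b\le3^{-b}.$$

These bounds add up to less than 1. □

Fix such a choice, and let $I=[m/d]\times\mathbb Z_d$. The $n$ nodes of the instance are $v^-(a)$ and $v^+(a)$, for $v\in V$ and $a\in I$.

For each triple $e=(v_0,v_1,v_2)$ choose an independent, uniformly random permutation $\pi_e$ of $I$. For each $a\in I$ create a unit demand

$$(e,a):\qquad\text{from } v_0^-(a)\text{ to } v_2^+(\pi_e(a)).$$

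Let $T$ be the sum of these $M=dNm=dn/6$ demands. Then $\tau(T)=d$.

**Lemma 3.2.** *With probability $1-o(1)$, $z_P^+(T)=\Omega(\log n)$.*

**Proof.** Apply Lemma 2.2 with all $n$ nodes as terminals, $\nu=Pn$, and $\ell$ the largest integer with $P^{\ell+1}\le\sqrt m$. There are at most $\exp(P^2n\log n+O(n))$ sets $R=R(D)$.

Fix one of them. Any $k$ given demands of one triple all lie in $R$ with probability at most

$$m^{k/2}\,\frac{(m-k)!}{m!}\le(3/\sqrt m)^k .$$

Different triples are independent. So the probability that at least half of the demands lie in $R$ is at most

$$2^M(3/\sqrt m)^{M/2}\le\exp\Big(-\frac{\varepsilon d}{96}\,n\log n+O(n)\Big).$$

Since $\varepsilon d/96>P^2$, with probability $1-o(1)$ this happens for no $R$. Lemma 2.2(c) then gives

$$z_P^+(T)\ge \frac{M\ell}{2P^2n}=\Omega(\log n).\qquad\square$$

From now on the $\pi_e$ are fixed so that Theorem 1.2(a) holds.

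### 3.2. A family of networks

Let $\Sigma$ be the group of permutations of $I$. For each $\sigma=(\sigma_v)\in\Sigma^V$ define a digraph $H(\sigma)$ with three kinds of edges.

(i) For each site $v$, each sign and each $j\in[m/d]$, the $d$ nodes $v^\pm(j,h)$, $h\in\mathbb Z_d$, form a *ring*. There is an edge from position $h$ to each of the positions $h+1,\dots,h+p-1$.

(ii) For all $v$ and $a$ there is an edge from $v^-(a)$ to $v^+(\sigma_v(a))$.

(iii) For each triple $(v_0,v_1,v_2)$ of color $h$, each $l\in\mathbb Z_3$ and each $j$, there is an edge from $v_l^+(j,h)$ to $v_{l+1}^-(j,h)$.

This digraph is simple, and all its indegrees and outdegrees equal $p$.

We give demand $(e,a)$ a *route* in $H(\sigma)$. Let $e=(v_0,v_1,v_2)$ have color $h$. Put $a_0=a$ and $a_{l+1}=\sigma_{v_l}(a_l)$ for $l=0,1,2$. The route uses the three edges from $v_l^-(a_l)$ to $v_l^+(a_{l+1})$. For $l=0,1$ it passes from $v_l^+(a_{l+1})$ to $v_{l+1}^-(a_{l+1})$ by stepping along the ring to position $h$, crossing the edge of type (iii), and stepping along the next ring.

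The route is a simple path that stays within the sites of $e$ and ends at $v_2^+(a_3)$. We say that $\sigma$ *satisfies* $e$ if

$$\sigma_{v_2}\sigma_{v_1}\sigma_{v_0}=\pi_e.\tag{7}$$

In that case all routes of $e$ end at the correct destinations.

Each map $a\mapsto a_l$ is a bijection. A ring is therefore visited by $d$ routes from each of the $d$ triples containing its site, and by no other route. Consequently, for *every* $\sigma$, each edge lies on at most $d^2$ routes.

Let $x(\sigma)$ be the incidence vector of $H(\sigma)$, and let $f_{kij}(\sigma)$ count the routes of commodity $k$ that use $(i,j)$. Write $y(\sigma)=(x(\sigma),f(\sigma))$. For a node set $W$, let $E(W)$ be the set of triples containing the site of some node of $W$. Let $J(W)$ be the set of sites in these triples, so that $|J(W)|\le3d|W|$.

**Lemma 3.3.** (a) *Each $x_{ij}(\sigma)$ depends on at most one coordinate $\sigma_v$.*

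(b) *Each flow variable of $F_W(d^2)$, evaluated at $y(\sigma)$, depends only on the coordinates in $J(W)$.*

(c) *If $\sigma$ satisfies the triples of $E(W)$, then $y(\sigma)$ restricts to a solution of $F_W(d^2)$.*

**Proof.** Only edges of type (ii) vary with $\sigma$, which gives (a).

A demand of a triple outside $E(W)$ has no endpoint in $W$, and its route avoids $W$ for every $\sigma$. It therefore contributes nothing to the variables of $F_W(d^2)$, or to the right-hand sides of its equations (3). This gives (b).

For (c), constraints (1), (2) and (4) hold for all $\sigma$. The required equations (3) hold because the demands of the triples in $E(W)$ are routed correctly. □

### 3.3. Feasibility of the relaxations

A real function on $\Sigma^V$ has *degree* at most $K$ if it is a sum of functions of at most $K$ coordinates each. A *pseudoexpectation of order $K$* is a linear functional $\tilde E$ on the functions of degree at most $2K$, with $\tilde E[1]=1$ and $\tilde E[\phi^2]\ge0$ whenever $\deg\phi\le K$. By the Cauchy–Schwarz inequality, if $\chi$ is $\{0,1\}$-valued and both $\chi$ and $\phi$ have degree at most $K$, then

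$$\tilde E[\chi]=0\quad\Longrightarrow\quad\tilde E[\chi\phi]=0.\tag{8}$$

**Theorem 3.4** (Kothari, Mori, O'Donnell and Witmer [13]). *There is an absolute constant $\gamma>0$ with the following property. Let $\Sigma$ be any finite alphabet, and consider constraints on $\sigma\in\Sigma^V$, each involving three distinct coordinates. Suppose that:*

- *the solutions of each constraint support a probability distribution under which every two coordinates are uniform on $\Sigma^2$;*
- *any $b\le B$ constraints involve at least $7b/4$ coordinates, where $1/\gamma\le B\le|V|$.*

*Then there is a pseudoexpectation of order $\lfloor\gamma B\rfloor$ that gives value $0$ to the indicator of the violation of each constraint.*

This is the main theorem of [13, Section 2], for pairwise uniform constraints of arity three. The expansion condition is the plausibility condition used there. It is essential for us that the order does not depend on $|\Sigma|$; see [13, Remark 1.3].

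In (7), any two of the permutations determine the third, so the uniform distribution on solutions is pairwise uniform. By Lemma 3.1, the theorem gives a pseudoexpectation of order $\lfloor\gamma\kappa N\rfloor$ for the equations (7).

Given a set of fixings, call $\tilde E$ *consistent* if it gives value 0 to the indicator of the violation of each triple, and of the violation by $x(\sigma)$ of each fixing.

**Lemma 3.5.** *Let $r\ge1$. If there is a consistent pseudoexpectation of order $K\ge3dr$, then the level-$r$ relaxation of $F(d^2)$ with these fixings is feasible.*

**Proof.** By Lemma 3.3, each entry of $y(\sigma)$ depends on at most $3d$ coordinates. So we may define $L(q)=\tilde E[q(y(\sigma))]$ for $\deg q\le r$.

Call a function $\psi$ of the coordinates in $J$ *negligible on $J$* if it vanishes whenever all triples inside $J$, and all fixings depending on a coordinate in $J$, are satisfied. Splitting according to the first violated condition, we can write $\psi$ as a sum of violation indicators multiplied by functions of the coordinates in $J$. Hence (8) gives

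$$\tilde E[\psi\phi]=0\quad\text{whenever } |J|+\deg\phi\le K.\tag{9}$$

For each equation $\eta=0$ in (5), the function $\eta(y(\sigma))$ is either identically zero or negligible on a set of at most $3d$ sites. For (3) this follows from Lemma 3.3 with $W=\{i\}$. For a fixing of a variable that is constant in $\sigma$, consistency forces the function to be zero. So the first condition in (5) holds.

Now let $g\ge0$ be a cut associated with $W$, and let $J=J(W)$. By Lemma 3.3(a) and (b),

$$g(y(\sigma))=\phi_0(\sigma_J)+\sum_{v\notin J}\phi_v(\sigma_v).\tag{10}$$

Let $\Sigma_v$ be the set of values of $\sigma_v$ that the fixings allow. It is nonempty, since otherwise the constant 1 would be negligible on $\{v\}$, contradicting (9). By moving constants into $\phi_0$, we may assume that each $\phi_v$ has minimum 0 on $\Sigma_v$.

Suppose $\sigma_J$ satisfies the triples of $E(W)$ and has $\sigma_v\in\Sigma_v$ for all $v\in J$. Extend it by a minimizer of $\phi_v$ on $\Sigma_v$ for each $v\notin J$. By Lemma 3.3(c) we obtain a solution of $F_W(d^2)$ that agrees with the fixings. Validity of the cut gives $\phi_0(\sigma_J)\ge0$.

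It follows that the negative part of each summand of (10) is negligible on the coordinates of that summand. Its positive part is the square of a function of those coordinates, and there are at most $3d|W|$ of them.

Use this decomposition for each factor $g_i$ of $q^2g_1\cdots g_t$, and expand. By (9), every term with a negligible factor has value 0 under $\tilde E$. Every other term is the square of a function of degree at most $3dr$. This proves the second condition in (5). □

### 3.4. Branching

The following argument is in the style of Pudlák and Impagliazzo [17].

**Lemma 3.6.** *Let $t\ge0$ be an integer. Suppose that a node of a level-$r$ proof of $z_p(T)>d^2$ has a consistent pseudoexpectation $\tilde E$ of order $K\ge3dr+t$. Then its subtree has at least $2^t$ leaves.*

**Proof.** We use induction on the size of the subtree, and may assume $t\ge1$. By Lemma 3.5 the node is not a leaf. Say it branches on $x_{ij}$. Put $\chi=x_{ij}(\sigma)$ and $\theta=\tilde E[\chi]\in[0,1]$.

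If $\theta\in\{0,1\}$, then $\tilde E$ is consistent at one of the children, and induction applies with the same $t$.

Otherwise consider

$$\tilde E_1[\phi]=\frac{\tilde E[\chi\phi]}{\theta},\qquad \tilde E_0[\phi]=\frac{\tilde E[(1-\chi)\phi]}{1-\theta}.$$

Since $\chi$ has degree at most 1 and $\chi\phi^2=(\chi\phi)^2$, and likewise for $1-\chi$, these are pseudoexpectations of order $K-1$. By (8) they are consistent at the respective children. Each child therefore has at least $2^{t-1}$ leaves below it. □

At the root we have order $\lfloor\gamma\kappa N\rfloor$, while $n^{1-\varepsilon}=o(N)$. So for large $N$ and $r\le n^{1-\varepsilon}$, Lemma 3.6 applies with $t=\lceil n^{1-\varepsilon}\rceil$. This completes the proof of Theorem 1.2. □

## 4. A lower bound for polynomial-time algorithms

We now prove Theorem 1.3. In this section "with high probability" means with probability $1-o(1)$ as $N\to\infty$.

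The reduction has a constant parameter $\Delta$ and a number of nodes $n=\Theta(N)$, with $n\ge N$. Given a graph $G$ on $[N]$, delete all edges that meet a vertex of degree greater than $\Delta$. Orient each remaining edge by an independent fair coin, and make it a unit demand. Nodes $N+1,\dots,n$ have no demands. Call the resulting matrix $T(G)$.

### 4.1. Random demands

**Lemma 4.1.** *Let $G\sim G(\mu)$ and $0<\delta<1$, with $\mu$ and $\delta$ constant. Let $\nu=\Theta(N)$, $\nu\ge n$, satisfy*

$$(P-1)\nu+N\le(1-\delta)\mu N/2.\tag{11}$$

*If $\Delta$ is sufficiently large in terms of $\mu$ and $\delta$, the following holds with high probability. In every digraph with at most $\nu$ nodes and outdegrees at most $P$, there are $\Omega(N)$ demands of $T(G)$ at distance $\Omega(\log N)$. In particular, every routing has load $\Omega(\log N)$.*

**Proof.** Put $M=\mu N/2$ and $K=\lceil(1-\delta/2)M\rceil$. Use Lemma 2.2 with terminals $[N]$, and with $\ell$ the largest integer such that $P^{\ell+1}\le N^{\delta/4}$. By (11) there are at most $\exp((1-\delta)M\log N+O(N))$ sets $R(D)$.

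Each such set contains at most $N^{1+\delta/4}$ pairs. The probability that at least $K$ of them, taken as unordered pairs, are edges of $G$ is at most

$$\Big(\frac{3\mu N^{\delta/4}}{K}\Big)^K\le\exp\big(-(1-3\delta/4)M\log N+O(N)\big).$$

So with high probability this happens for no $D$.

By Chebyshev's inequality, with high probability $G$ has at least $(1-\delta/4)M$ edges and its squared degrees add up to at most $(\mu+1)^2N$. At most $(\mu+1)^2N/\Delta$ edges are then deleted, which is at most $\delta M/8$ for large $\Delta$. So at least $\delta M/8$ demands lie outside each $R(D)$, and Lemma 2.2(c) finishes the proof. □

### 4.2. Demands that only look random

Let $s$ be as in the relevant hypothesis, and put $\rho=2/(2-s)>1$. We define a random operation $\Phi$ on a graph $S$ with vertex set $[N]$. Independently assign each edge of $S$ to both of two graphs $A$ and $B$, to $A$ only, or to $B$ only, with respective probabilities

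$$\frac{s}{2-s},\qquad\frac{1-s}{2-s},\qquad\frac{1-s}{2-s}.$$

Choose a uniformly random permutation $\pi$ of $[N]$, and let $\Phi(S)=A\cup\pi(B)$. We iterate $\Phi$ with fresh randomness, as one does to increase the stretch of a pseudorandom generator [9].

**Lemma 4.2.** *Let $k\ge1$ be a constant and $\mu$ a sufficiently large constant. Suppose a test accepts $G(\rho^k\mu)$ with probability $o(1)$.*

(a) *If $k=1$ and Hypothesis A holds, it does not accept $\Phi(G(\mu))$ with probability $1-o(1)$.*

(b) *If Hypothesis B holds, it accepts $\Phi^k(G(\mu))$ with probability $o(1)$.*

**Proof.** Let $\lambda=\mu/(2-s)$. If $S\sim G(\mu)$, then $(A,\pi(B))$ has exactly the distribution $\mathrm{Cor}(\lambda,s)$.

The union of a pair from $\mathrm{Ind}(\lambda)$ has independent edges of probability $2\lambda/N-\lambda^2/N^2$. Its relative entropy from $G(2\lambda)=G(\rho\mu)$ is $O(1/N)$, so the total variation distance is $o(1)$. Applying the test to the union of a given pair proves both statements for $k=1$.

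For $k>1$ under Hypothesis B, the case $k=1$ shows that the test composed with $\Phi$ accepts $G(\rho^{k-1}\mu)$ with probability $o(1)$. Now use induction. □

We next build a good network for $G=\Phi^k(S)$. Let $\pi_1,\dots,\pi_k$ be the permutations used. Every demand $(u,v)$ of $T(G)$ is the image of an oriented edge $(u_0,v_0)$ of $S$ under a map

$$\pi_k^{b_k}\cdots\pi_1^{b_1},\qquad b\in\{0,1\}^k.\tag{12}$$

Choose one such preimage for each demand, and let $U_0$ be the set of oriented edges chosen. For a digraph $U$ on $[N]$, let $w_U(v)$ be the larger of the indegree and the outdegree of $v$, and put $w(U)=\sum_vw_U(v)$.

**Lemma 4.3.** *If $n>3p$ and*

$$n\ge N+\frac{w(U_0)+2kN}{p-1},\tag{13}$$

*then $z_p(T(G))\le z_0$, where $z_0=p(1+p^2)2^k\Delta$.*

**Proof.** Obtain $U$ from $U_0$ by adding the edges $(v,\pi_j(v))$ and $(\pi_j(v),v)$ for all $v$ and $j$, omitting loops. Then $w(U)\le w(U_0)+2kN$.

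Route $(u,v)$ by undoing the permutations to get from $u$ to $u_0$, crossing to $v_0$, and applying the permutations again to reach $v$. Shorten this walk to a path. If the path contains a node $y$, then $u$ or $v$ is one of the at most $2^k$ images of $y$ under the maps (12). So each node lies on at most $2^k\Delta$ paths.

Replace each node $v$ by a directed cycle on $\max\{1,\lceil w_U(v)/(p-1)\rceil\}$ nodes, consisting of $v$ and unused nodes from $\{N+1,\dots,n\}$. By (13) there are enough nodes. Distribute the edges at $v$ around its cycle, with at most $p-1$ entering and at most $p-1$ leaving each node.

All indegrees and outdegrees are now at most $p$. The paths extend along the cycles, with load at most $2^k\Delta$. Apply Lemma 2.1. □

### 4.3. Proof of Theorem 1.3

In each part we choose $k$, $\mu$, $n$ and $\Delta$ so that, with high probability,

- $T(\Phi^k(G(\mu)))$ has $z_p\le z_0$, and
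- $T(G(\rho^k\mu))$ has $z_p\ge c\log n$ in part (a), or $z_P^+\ge c\log n$ in part (b).

An algorithm distinguishing the two cases, repeated so that its error is $o(1)$, would then contradict Lemma 4.2.

*Part (b).* Choose $k$ with $\rho^k\ge12P^2$. Then choose a sufficiently large integer $\mu\ge2k+1$, and let $n=3\mu N$. With high probability $S\sim G(\mu)$ has at most $\mu N$ edges. In that case $w(U_0)\le2\mu N$, and (13) holds.

On the other hand, for $\nu=Pn$ we have

$$(P-1)\nu+N\le3P^2\mu N\le\tfrac12\cdot\rho^k\mu N/2 .$$

So Lemma 4.1 applies to $G(\rho^k\mu)$ with $\delta=1/2$ and a suitable $\Delta$.

*Part (a).* Here the constants matter. Let $k=1$, let $\lambda$ be a large integer, and put

$$\mu=(2-s)\lambda,\qquad n=\Big\lfloor\frac{(1-s/5)\lambda N}{p-1}\Big\rfloor .$$

For $\lambda\ge30/s$ we have $(p-1)n+N\le(1-s/6)\lambda N$. So Lemma 4.1 applies to $G(2\lambda)$, with outdegree bound $p$, $\nu=n$, $\delta=s/6$ and a suitable $\Delta$. It remains to verify (13).

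Orient the edges of $A$ and of $B$ by independent fair coins. Let each edge of $G=A\cup\pi(B)$ inherit its orientation and its preimage from $A$ if it is in $A$, and from $B$ otherwise. This gives $T(G)$ the correct distribution. Moreover, $U_0$ is contained in the union $U_1$ of the oriented graphs $A$ and $B$.

In $U_1$, distinct unordered pairs are independent, and an ordered pair is an edge with probability

$$\frac{s\lambda}{N}\cdot\frac34+\frac{2(1-s)\lambda}{N}\cdot\frac12=\frac{(1-s/4)\lambda}{N}.$$

Indegrees and outdegrees in $U_1$ are thus binomial, with mean at most $(1-s/4)\lambda$ and variance at most $\lambda$. It follows that

$$E\,w(U_1)\le\big((1-s/4)\lambda+2\sqrt\lambda\big)N .$$

Resampling one unordered pair changes $w(U_1)$ with probability $O(1/N)$, and by at most 2. By the Efron–Stein inequality, the variance of $w(U_1)$ is $O(N)$. So with high probability

$$w(U_0)\le\big((1-s/4)\lambda+3\sqrt\lambda\big)N .$$

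This implies (13) once $s\lambda/20\ge3\sqrt\lambda+p+2$. □

The same instances apply to the bounded network design problem of [1,8]. There one chooses an undirected graph of bounded degree on the given nodes, so as to minimize the demand-weighted sum of distances. A balanced binary tree is an $O(\log n)$-approximation.

**Corollary 4.4.** *Assume Hypothesis B and fix $P\ge3$. For some $c>0$, no randomized polynomial-time algorithm finds, for every instance, a graph of maximum degree $P$ whose cost is at most $c\log n$ times the optimum for maximum degree $3$.*

**Proof.** Use the instances of part (b) with $p=2$, padded to $2n$ nodes. If $z_2(T)\le z_0$, the optimal digraph has total flow at most $2nz_0$. Split each node into an entry node and an exit node joined by an edge, and ignore directions. This gives a graph of maximum degree 3 and cost $O(n)$.

For the random demands, Lemma 4.1 shows that with high probability every graph of maximum degree $P$ has cost $\Omega(n\log n)$. An algorithm as in the statement would therefore contradict Lemma 4.2(b). □

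## 5. Concluding remarks

Theorem 1.2 shows that disaggregation, and locally valid cuts on fewer than $n^{1-\varepsilon}$ sources and nodes, cannot change the worst-case order of the gap in ICONG($p$). This remains so when they are combined with semidefinite lifting and very large trees. The constants are large, so the result does not conflict with the success of the inequalities of [4] on small networks.

The theorem does not cover branching on general disjunctions, or cuts that combine nearly all commodities and nodes, as Gomory cuts may. Nor does it cover inequalities justified only by an exchange argument, such as (42) in [4]. Polynomial-time methods that use these devices fall under Theorem 1.3.

Theorem 1.3 rests on average-case hypotheses. We have not proved that approximation within $c\log n$ is NP-hard, and this seems to us the main remaining question. Our arguments also say nothing about the case $p=1$.
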